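# Mean-Field Stochastic Linear Quadratic Optimal Control Problems: Sharp Penalty Thresholds for Particle Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider homogeneous mean-field linear quadratic (LQ) problems with deterministic coefficients on a finite horizon. The cost is convex but need not be uniformly convex. Such a problem is approximated by $N$ centrally controlled particles with a control penalty $\varepsilon_N\to0$. For four classes of problems we find all sequences $(\varepsilon_N)$ for which the particle values converge to the mean-field value throughout the class. The condition is $N^{1/2}\varepsilon_N\to\infty$ for convex problems and $N\varepsilon_N\to\infty$ for finite problems. It is $\liminf N^4\varepsilon_N>0$ for problems with nonnegative weights, and $\liminf N^8\varepsilon_N>0$ if these are also open-loop solvable. None of the four exponents improves for constant coefficients when the dimension is unrestricted. In the first two regimes, open-loop solvability is equivalent to boundedness of the optimal particle controls.

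**AMS subject classifications.** 49N10, 49N80, 93E20

## 1 Introduction

Let $W$ be a one-dimensional Brownian motion on a complete probability space, with augmented natural filtration $\mathbb F=\{\mathcal F_s\}_{s\ge0}$. Fix $0\le t<T$. For $\xi\in L^2_{\mathcal F_t}(\Omega;\mathbb R^n)$ and $u\in\mathcal U=L^2_{\mathbb F}(t,T;\mathbb R^m)$, the state solves
$$
dX=\{AX+\bar A\mathbb EX+Bu+\bar B\mathbb Eu\}ds+\{CX+\bar C\mathbb EX+Du+\bar D\mathbb Eu\}dW,\qquad X(t)=\xi. \tag{1.1}
$$
The cost is
$$
J(\xi;u)=\mathbb E\Big\{\langle GX(T),X(T)\rangle+\langle\bar G\mathbb EX(T),\mathbb EX(T)\rangle+\int_t^T\big[\ell(X,u)+\bar\ell(\mathbb EX,\mathbb Eu)\big]ds\Big\}. \tag{1.2}
$$
Here $\ell(x,u)=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle$, and $\bar\ell$ is formed in the same way from $\bar Q,\bar S,\bar R$. All coefficients are deterministic and may depend on time.

**Problem (MF-LQ).** Minimize $J(\xi;u)$ over $u\in\mathcal U$.

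The infimum is denoted by $V(\xi)$. The problem is *open-loop solvable at $\xi$* if it is attained.

The expectations in (1.1)–(1.2) stand for averages over a large population. Let $(W^i,\xi^i)$, $1\le i\le N$, be independent copies of $(W,\xi)$, and write $x^{(N)}=\frac1N\sum_ix^i$. A particle control $\mathbf u=(u^1,\dots,u^N)$ is square-integrable and progressively measurable for the joint filtration of the $W^i$. The particles obey
$$
\begin{aligned}
dX^i&=\{AX^i+\bar AX^{(N)}+Bu^i+\bar Bu^{(N)}\}ds+\sigma^i\,dW^i,\qquad X^i(t)=\xi^i,\\
\sigma^i&=CX^i+\bar CX^{(N)}+Du^i+\bar Du^{(N)}.
\end{aligned}
$$
Define $J^N(\xi;\mathbf u)$ by substituting $(X^i,u^i,X^{(N)},u^{(N)})$ for $(X,u,\mathbb EX,\mathbb Eu)$ in (1.2) and averaging over $i$. Put $\|\mathbf u\|^2=\frac1N\sum_i\mathbb E\int_t^T|u^i|^2ds$.

**Problem (LQ)$^N_\varepsilon$.** Minimize $J^N_\varepsilon(\xi;\mathbf u)=J^N(\xi;\mathbf u)+\varepsilon\|\mathbf u\|^2$ over all particle controls.

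Its value is denoted by $V^N_\varepsilon(\xi)$.

Yong [16] solved Problem (MF-LQ) for uniformly positive control weights. Sun [11], building on Sun–Li–Yong [12], treated merely convex costs by adding $\varepsilon\|u\|^2$. He showed that the penalized values tend to $V$, and that open-loop solvability amounts to boundedness of the penalized optimal controls. Sun–Wang [13] studied the limits of the corresponding feedbacks.

The limit $N\to\infty$ was justified for general nonlinear models by Lacker [6] and Djete–Possamaï–Tan [3], under coercivity in the control. For convergence rates, see Cardaliaguet–Daudin–Jackson–Souganidis [2], Munoz [8] and, in the LQ case, Bayraktar–Jian [1]. The closest works concern indefinite LQ social optimization. Huang–Yang [5] characterized uniform solvability of the $N$-agent Riccati equations by limiting equations with strictly positive effective control weights. Wang–Zhang [15] proved asymptotic optimality assuming uniform convexity of the $N$-agent cost and regular solvability of the limiting Riccati equations; see also Qiu–Huang–Xie [10]. For continuity of deterministic singular LQ values under perturbation, see Trentelman [14].

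These results do not cover the joint limit $\varepsilon\to0$, $N\to\infty$. Some penalty is needed: Example 6.2 of [11] is open-loop solvable, yet we shall see that it has $V_0^N(0)=-\infty$ on $[0,1]$ for every $N\ge2$. This leads to three questions. (a) How small can $\varepsilon_N$ be if $V^N_{\varepsilon_N}$ is to converge to $V$? (b) Does the answer distinguish convexity, finiteness and open-loop solvability? (c) Can open-loop solvability be read from the particle problems?

Our answer to (a) and (b) is the following (Theorems 3.1, 5.1 and 6.1). Let $0\le\varepsilon_N\to0$. Then $V^N_{\varepsilon_N}(\xi)\to V(\xi)$ for every problem and initial state in a class below **if and only if** the condition beside it holds.

| Class of problems | Condition |
|---|---|
| convex cost | $N^{1/2}\varepsilon_N\to\infty$ |
| finite value at every deterministic initial state | $N\varepsilon_N\to\infty$ |
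| nonnegative weights | $\liminf N^4\varepsilon_N>0$ |
| nonnegative weights, open-loop solvable at $\xi$ | $\liminf N^8\varepsilon_N>0$ |

Necessity refers to the class, and an individual problem may need a smaller penalty. Theorem 3.1 also answers (c) affirmatively in the first two regimes. In the last two we prove convergence of the values only.

The first two rows follow by completing squares and letting the penalty dominate the approximation error, as is usual in Tikhonov regularization [4]. In the last two rows the penalty is far below the particle error $1/N$, and a different argument is needed. We bound the particle value from below by a mean-field problem whose noise variance is multiplied by $1-1/N$. We then show that, with penalty $\delta$, the logarithmic derivative of the Riccati solution (shifted by $\delta I$) with respect to this factor is $O(\delta^{-1/4})$. A truncation in Wiener chaos turns this into the exponent $4$. The same estimate shows that, when an optimal control exists, the part of the optimal cost carried by chaoses of order above $k$ is $o(k^{-4})$. This gives the exponent $8$.

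Section 2 collects preliminary facts, and Section 3 treats convex and finite problems. Section 4 contains the estimate for the Riccati equation, which Section 5 applies to nonnegative weights. The examples in Section 6 prove necessity.

## 2 Preliminaries

We write $\hat A=A+\bar A$, $\hat\ell=\ell+\bar\ell$, and so on. The symmetric matrices of the forms $\ell,\hat\ell$ are $L,\hat L$. For a random vector, $|\eta|_2=(\mathbb E|\eta|^2)^{1/2}$. The letter $K$ denotes constants depending only on the coefficients and the time interval, and in Section 5 also on $\xi$. The standing assumptions are those of [11].

**(H1)** $A,\bar A\in L^1$; $\;B,\bar B,C,\bar C\in L^2$; $\;D,\bar D\in L^\infty$.

**(H2)** $Q,\bar Q\in L^1$; $\;S,\bar S\in L^2$; $\;R,\bar R\in L^\infty$; and $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric.

Convexity, finiteness and nonnegativity of the weights mean, respectively:

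**(H3)** $J(0;u)\ge0$ for all $u\in\mathcal U$.

**(F)** $V(x)>-\infty$ for all $x\in\mathbb R^n$.

**(P)** $G,\hat G\ge0$, and $L,\hat L\ge0$ a.e.

With $z=X-\mathbb EX$ and $v=u-\mathbb Eu$,
$$
J(\xi;u)=\mathbb E\Big\{\langle Gz(T),z(T)\rangle+\int_t^T\ell(z,v)ds\Big\}+\langle\hat G\mathbb EX(T),\mathbb EX(T)\rangle+\int_t^T\hat\ell(\mathbb EX,\mathbb Eu)ds. \tag{2.1}
$$
Thus (P) implies (F). By homogeneity, (F) implies (H3).

Let $J_\varepsilon=J+\varepsilon\|u\|^2$, with value $V_\varepsilon$. The *problem of intensity $\kappa$* is obtained by multiplying the diffusion coefficient in (1.1) by $\sqrt\kappa$. With penalty $\varepsilon$, its Riccati equations are
$$
\begin{aligned}
&\dot P+PA+A^\top P+\kappa C^\top PC+Q-\Theta^\top\Sigma\Theta=0,&&P(T)=G,\\
&\dot\Pi+\Pi\hat A+\hat A^\top\Pi+\kappa\hat C^\top P\hat C+\hat Q-\hat\Theta^\top\hat\Sigma\hat\Theta=0,&&\Pi(T)=\hat G,
\end{aligned}\tag{2.2}
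$$
where
$$
\begin{aligned}
\Sigma&=R+\varepsilon I+\kappa D^\top PD,&\Theta&=-\Sigma^{-1}(B^\top P+\kappa D^\top PC+S),\\
\hat\Sigma&=\hat R+\varepsilon I+\kappa\hat D^\top P\hat D,&\hat\Theta&=-\hat\Sigma^{-1}(\hat B^\top\Pi+\kappa\hat D^\top P\hat C+\hat S).
\end{aligned}
$$
We use the following form of [11, Proposition 3.1, Theorems 3.2 and 5.2].

**Proposition 2.1.** *Let (H1)–(H3) hold and $\varepsilon>0$.*

*(i) $J_\varepsilon(\xi;\cdot)$ has a unique minimizer $u_\varepsilon$, and $V_\varepsilon(\xi)\downarrow V(\xi)$ as $\varepsilon\downarrow0$.*

*(ii) Problem (MF-LQ) is open-loop solvable at $\xi$ if and only if $\liminf_{\varepsilon\to0}\|u_\varepsilon\|<\infty$. In that case $u_\varepsilon$ converges strongly to the optimal control $u^\dagger$ of least norm.*

*(iii) Let $\kappa=1$, or let (P) hold and $\kappa\in[\frac12,1]$. Then (2.2) has a unique solution $(P^\kappa_\varepsilon,\Pi^\kappa_\varepsilon)$ on $[t,T]$ with $\Sigma,\hat\Sigma$ uniformly positive definite. Started from $(r,\eta)$ with $r\ge t$, the penalized problem of intensity $\kappa$ has value*
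$$\operatorname{tr}[P(r)\operatorname{Cov}\eta]+\langle\Pi(r)\mathbb E\eta,\mathbb E\eta\rangle$$
*and optimal feedback $u=\Theta(X-\mathbb EX)+\hat\Theta\mathbb EX$.*

In (ii), [11] states convergence along subsequences. Its proof gives $\|u_\varepsilon\|\le\|u^*\|$ for every optimal $u^*$, which identifies each limit as $u^\dagger$. Taking $\eta=x$ and $\eta=W(r)x$ in (iii) and comparing with the zero control, we get
$$
P^\kappa_\varepsilon,\ \Pi^\kappa_\varepsilon\le KI,\qquad\text{and under (P),}\quad P^\kappa_\varepsilon,\ \Pi^\kappa_\varepsilon\ge0. \tag{2.3}
$$

The next two lemmas bound the particle cost from each side. The matrix $P_N$ below also occurs in the $N$-agent Riccati equations of [15].

**Lemma 2.2.** *Let $(P,\Pi)=(P^\kappa_\varepsilon,\Pi^\kappa_\varepsilon)$ be as in Proposition 2.1(iii), and let $P_N=P+(\Pi-P)/N$. For every $\mathbf u$,*
$$
J^N_\varepsilon(\xi;\mathbf u)\ge\operatorname{tr}[P_N(t)\operatorname{Cov}\xi]+\langle\Pi(t)\mathbb E\xi,\mathbb E\xi\rangle+\frac1N\sum_i\mathbb E\int_t^T\langle(P_N-\kappa P)\sigma^i,\sigma^i\rangle ds.
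$$

*Proof.* Put $y=X^{(N)}$, $w=u^{(N)}$, $z^i=X^i-y$, $v^i=u^i-w$, and
$$
\Phi=\frac1N\sum_i\langle Pz^i,z^i\rangle+\langle\Pi y,y\rangle=\frac1N\sum_i\langle PX^i,X^i\rangle+\langle(\Pi-P)y,y\rangle.
$$
The first two terms in the asserted bound add up to $\mathbb E\Phi(t)$. The drifts of $z^i$ and $y$ are $Az^i+Bv^i$ and $\hat Ay+\hat Bw$. The second-order term in Itô's formula for $\Phi$ is $\frac1N\sum_i\langle P_N\sigma^i,\sigma^i\rangle$. Since $\sum_iz^i=0$ and $\sum_iv^i=0$,
$$
\frac1N\sum_i\langle P\sigma^i,\sigma^i\rangle=\frac1N\sum_i\langle P(Cz^i+Dv^i),Cz^i+Dv^i\rangle+\langle P(\hat Cy+\hat Dw),\hat Cy+\hat Dw\rangle,
$$
and the cost splits as in (2.1). By (2.2), the difference of the two sides of the asserted inequality is therefore
$$
\mathbb E\int_t^T\Big\{\frac1N\sum_i|\Sigma^{1/2}(v^i-\Theta z^i)|^2+|\hat\Sigma^{1/2}(w-\hat\Theta y)|^2\Big\}ds\ge0.\qquad\square
$$

For $u\in\mathcal U$, let $u^\otimes$ be the particle control whose $i$th component is the copy of $u$ built from $W^i$.

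**Lemma 2.3.** *Under (H1)–(H2), $\;|J^N(\xi;u^\otimes)-J(\xi;u)|\le\frac KN(\mathbb E|\xi|^2+\|u\|^2)$.*

*Proof.* Normalize $\mathbb E|\xi|^2+\|u\|^2=1$. Let $\Delta^i$ be $X^i$ minus the $i$th copy of $X$, and let $e=(e_1,e_2)=(X^{(N)}-\mathbb EX,\,u^{(N)}-\mathbb Eu)$. Then
$$
d\Delta^i=(A\Delta^i+\bar Ae_1+\bar Be_2)ds+(C\Delta^i+\bar Ce_1+\bar De_2)dW^i,\qquad\Delta^i(t)=0.
$$
Both $e_1-\Delta^{(N)}$ and $e_2$ are averages of independent centered variables. Gronwall's inequality gives $\mathbb Ee=0$ and
$$
\sup_s|\Delta^i(s)|_2^2+\sup_s|e_1(s)|_2^2+\|e_2\|^2\le K/N.
$$
The variables $\mathbb E[e(s)|W^i]$ are projections of $e(s)$ onto mutually orthogonal subspaces, and they have equal norms by symmetry. Hence $|\mathbb E[e_j(s)|W^i]|_2^2\le|e_j(s)|_2^2/N$ for $j=1,2$. Conditioning the equation for $\Delta^i$ on $W^i$ then gives $\sup_s|\mathbb E[\Delta^i(s)|W^i]|_2\le K/N$.

Now expand $J^N-J$. Terms linear in $e$ have deterministic coefficients and vanish. Terms linear in $\Delta^i$ have $W^i$-measurable coefficients and are $O(1/N)$. The quadratic terms are also $O(1/N)$. $\square$

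Under (H3), it follows that
$$
V^N_\varepsilon(\xi)\le V_{\varepsilon+K/N}(\xi)+\frac KN\mathbb E|\xi|^2,\qquad\text{so}\qquad\limsup_NV^N_{\varepsilon_N}(\xi)\le V(\xi)\ \text{ if }\varepsilon_N\to0. \tag{2.4}
$$

## 3 Approximation of Convex and Finite Problems

The result of this section is a particle version of [11, Theorem 3.2].

**Theorem 3.1.** *Let (H1)–(H2) hold and $\varepsilon_N\to0$. Suppose either that (H3) holds and $N^{1/2}\varepsilon_N\to\infty$, or that (F) holds and $N\varepsilon_N\to\infty$. Then for every $\xi$:*

*(i) $V^N_{\varepsilon_N}(\xi)\to V(\xi)\in[-\infty,\infty)$.*

*(ii) For large $N$, Problem (LQ)$^N_{\varepsilon_N}$ has a unique optimal control $\mathbf u^N$.*

*(iii) Problem (MF-LQ) is open-loop solvable at $\xi$ if and only if $\liminf_N\|\mathbf u^N\|<\infty$. In that case $\|\mathbf u^N-(u^\dagger)^\otimes\|\to0$.*

The two regimes come from two lower bounds for $\Pi$.

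**Lemma 3.2.** *For $0<\delta\le1$, we have $\Pi^1_\delta\ge-(K/\delta)I$ on $[t,T]$ under (H3), and $\Pi^1_\delta\ge-KI$ under (F).*

*Proof.* Extending controls by zero shows that (H3) persists on every $[r,T]$. The penalized cost from $(r,x)$ is therefore at least
$$\delta\|u\|^2-K|x|\|u\|-K|x|^2\ge-(K'/\delta)|x|^2.$$
This proves the first bound.

Under (F), the diagonal entries of $\Pi^1_\delta(t)$ are bounded below by the values of $V$ at the coordinate vectors. Together with (2.3), this gives $\Pi^1_\delta(t)\ge-KI$. Let $\dot\Psi=\hat A\Psi$, $\Psi(t)=I$. By (2.2)–(2.3),
$$
\frac d{ds}\big(\Psi^\top\Pi^1_\delta\Psi\big)\ge-\Psi^\top(\hat Q+\hat C^\top P^1_\delta\hat C)\Psi\ge-K(|\hat Q|+|\hat C|^2)I.
$$
Integrate, and use the boundedness of $\Psi^{-1}$. $\square$

*Proof of Theorem 3.1.* Write $\varepsilon=\varepsilon_N$ and take $N$ large. The usual moment estimate gives $\frac1N\sum_i\mathbb E\int|\sigma^i|^2ds\le K(\mathbb E|\xi|^2+\|\mathbf u\|^2)$. Lemma 2.2 with $\kappa=1$, Lemma 3.2 and (2.3) yield
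$$
J^N_\delta(\xi;\mathbf u)\ge V_\delta(\xi)-\eta\,(\mathbb E|\xi|^2+\|\mathbf u\|^2),\qquad\varepsilon/2\le\delta\le3\varepsilon. \tag{3.1}
$$
Here $\eta=K/(N\varepsilon)$ in the first regime and $\eta=K/N$ in the second. In both, $\eta+1/N=o(\varepsilon)$.

(i) The choice $\delta=\varepsilon-\eta$ gives
$$
V^N_\varepsilon(\xi)\ge V_{\varepsilon-\eta}(\xi)-o(\varepsilon). \tag{3.2}
$$
Combine this with (2.4).

(ii) The choice $\xi=0$, $\delta=\varepsilon/2$ gives $J^N_\varepsilon(0;\mathbf u)\ge\frac\varepsilon4\|\mathbf u\|^2$. So the particle cost is uniformly convex.

(iii) Suppose the problem is solvable at $\xi$. By Proposition 2.1(ii),
$$V_\delta\ge V+\delta\|u_\delta\|^2=V+\delta\|u^\dagger\|^2-o(\delta).$$
Lemma 2.3 and (3.2) then give
$$
\tfrac\varepsilon4\|\mathbf u^N-(u^\dagger)^\otimes\|^2\le J^N_\varepsilon(\xi;(u^\dagger)^\otimes)-V^N_\varepsilon(\xi)=o(\varepsilon).
$$
Conversely, let $\|\mathbf u^N\|\le M$ along a subsequence. By (3.1) and (2.4),
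$$
V_{3\varepsilon}-o(\varepsilon)\le J^N_{3\varepsilon}(\xi;\mathbf u^N)\le V^N_\varepsilon+2\varepsilon M^2\le V_{2\varepsilon}+2\varepsilon M^2+o(\varepsilon).
$$
Since $V_{2\varepsilon}\le V_{3\varepsilon}-\varepsilon\|u_{3\varepsilon}\|^2$, the controls $u_{3\varepsilon_N}$ are bounded along that subsequence. Proposition 2.1(ii) applies. $\square$

## 4 Dependence of the Riccati Equation on the Noise Intensity

In this section and the next, (P) is assumed. We show that lowering the intensity by $\delta^{1/4}$ changes $P^1_\delta+\delta I$ by at most a bounded factor.

**Theorem 4.1.** *Let (H1)–(H2) and (P) hold. For $0<\delta\le1$ and $\frac12\le\kappa\le1$,*
$$
P^1_\delta+\delta I\le\exp\{K(1-\kappa)\delta^{-1/4}\}\,(P^\kappa_\delta+\delta I)\qquad\text{on }[t,T].
$$

The proof rests on two lemmas. For an Itô process $dX=b\,ds+\gamma\,dW$ on $[r,T]$, set
$$
\|X\|_*=|X(T)|_2+\int_r^T|b(s)|_2\,ds.
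$$
The Cauchy–Schwarz inequality bounds the expected covariation of $X$ and $PX$ by a multiple of $\|X\|_*\|PX\|_*$. The first lemma replaces this product by its square root. Its log-determinant potential is a device familiar from stochastic regression; see Lai–Wei [7].

**Lemma 4.2.** *Let $P\ge0$ be a deterministic, absolutely continuous $n\times n$ matrix function. Let $dX=b\,ds+\gamma\,dW$, with $X(r)$ and $\gamma$ square-integrable and $\|X\|_*<\infty$. If $\mathbb E\langle PX,X\rangle\le\mu$ on $[r,T]$, then*
$$
\mathbb E\int_r^T\langle P\gamma,\gamma\rangle ds\le\frac52\big(n\mu\,\|X\|_*\|PX\|_*\big)^{1/2}.
$$

*Proof.* We may assume $\mu>0$. For $\lambda>0$ put
$$
M=\lambda I+\lambda^{-1}P,\qquad H=MX,\qquad F=M^{-1}PM^{-1},\qquad\Lambda=\mathbb E[HH^\top],\qquad\Gamma=\mu I+\Lambda.
$$
Then $0\le F\le\frac14I$ and $\operatorname{tr}(F^{1/2}\Lambda F^{1/2})=\mathbb E\langle PX,X\rangle\le\mu$. Hence $F^{1/2}\Gamma F^{1/2}\le\frac54\mu I$, or equivalently
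$$
F\le\tfrac54\mu\,\Gamma^{-1}. \tag{4.1}
$$
Write $dH=b_H\,ds+M\gamma\,dW$. We have
$$
\frac d{ds}\log\det\Gamma=\mathbb E\langle\Gamma^{-1}M\gamma,M\gamma\rangle+2\,\mathbb E\langle\Gamma^{-1}H,b_H\rangle,
$$
and $|\Gamma^{-1}H|_2^2=\operatorname{tr}(\Gamma^{-2}\Lambda)\le n/(4\mu)$. Since $\log(1+x)\le\sqrt x$,
$$
\log\det\Gamma(T)-\log\det\Gamma(r)\le\log\det\big(I+\Lambda(T)/\mu\big)\le\sqrt{n/\mu}\;|H(T)|_2.
$$
Integration therefore gives $\mathbb E\int_r^T\langle\Gamma^{-1}M\gamma,M\gamma\rangle ds\le\sqrt{n/\mu}\,\|H\|_*$. As $\langle P\gamma,\gamma\rangle=\langle FM\gamma,M\gamma\rangle$, (4.1) yields
$$
\mathbb E\int_r^T\langle P\gamma,\gamma\rangle ds\le\tfrac54\sqrt{n\mu}\,\big(\lambda\|X\|_*+\lambda^{-1}\|PX\|_*\big).
$$
Take the infimum over $\lambda$. $\square$

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, let $P=P^\kappa_\delta$ and let $\Theta$ be its feedback. Suppose that on $[r,T]$*
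$$
dX=(AX+Bu)ds+\gamma\,dW,\qquad\gamma=\sqrt\kappa\,(CX+Du)+\zeta,
$$
*where $X(r),u,\zeta$ are square-integrable and $\mathbb E[X\zeta^\top]=0$, $\mathbb E[u\zeta^\top]=0$ a.e. Put*
$$c=\mathbb E\Big\{\langle GX(T),X(T)\rangle+\int_r^T[\ell(X,u)+\delta|u|^2]ds\Big\}.$$

*(i) $c\ge\mathbb E\langle P(r)X(r),X(r)\rangle+\mathbb E\int_r^T\langle P\zeta,\zeta\rangle ds$, with equality if $u=\Theta X$.*

*(ii) If $u=\Theta X$, then $\mathbb E\int_r^T\langle P\gamma,\gamma\rangle ds\le Kc^{3/4}\|X\|_*^{1/2}$.*

*Proof.* (i) Apply Itô's formula to $\langle PX,X\rangle$. The cross term with $\zeta$ has zero mean, so the difference of the two sides is $\mathbb E\int_r^T|\Sigma^{1/2}(u-\Theta X)|^2ds$.

(ii) Part (i) on $[s,T]$ and (P) give $\mathbb E\langle P(s)X(s),X(s)\rangle\le c$. Put $Y=PX$, $Z=P\gamma$ and $Z_0=P(\gamma-\zeta)$. The first Riccati equation can be written as
$$
\dot P+P(A+B\Theta)+A^\top P+\kappa C^\top P(C+D\Theta)+Q+S^\top\Theta=0.
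$$
Consequently,
$$
dY=-\big(A^\top Y+\sqrt\kappa\,C^\top Z_0+QX+S^\top u\big)ds+Z\,dW,\qquad Y(T)=GX(T).
$$
Orthogonality gives $|Z_0|_2\le|Z|_2$. The Cauchy–Schwarz inequality for nonnegative forms gives $|QX+S^\top u|^2\le|Q|\,\ell(X,u)$ and $|Y(T)|_2^2\le|G|c$. By Itô's formula,
$$
|Y(s)|_2^2+\frac12\int_s^T|Z|_2^2\le(|G|+1)c+\int_s^T\big(2|A|+2|C|^2+|Q|\big)|Y|_2^2.
$$
Gronwall's inequality gives $\sup_s|Y|_2^2+\int_r^T|Z|_2^2\le Kc$. Inserting this in the drift of $Y$, we obtain $\|Y\|_*\le K\sqrt c$. Now apply Lemma 4.2 with $\mu=c$. $\square$

*Proof of Theorem 4.1.* Since $\Sigma\ge\delta I$, the solution $P^\kappa_\delta$ is continuously differentiable in $\kappa$. Write $A_\Theta=A+B\Theta$ and $C_\Theta=C+D\Theta$. The derivative $P'=\partial_\kappa P$ solves
$$
\dot P'+P'A_\Theta+A_\Theta^\top P'+\kappa C_\Theta^\top P'C_\Theta+C_\Theta^\top PC_\Theta=0,\qquad P'(T)=0.
$$
Fix $(r,x)$ and let $f(\kappa)=\langle P^\kappa_\delta(r)x,x\rangle+\delta|x|^2$. Take $X$ as in Lemma 4.3, with $X(r)=x$, $\zeta=0$ and $u=\Theta X$. Itô's formula for $\langle P'X,X\rangle$ gives
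$$\kappa f'(\kappa)=\mathbb E\int_r^T\langle P\gamma,\gamma\rangle ds.$$
By Lemma 4.3(i), $c+\delta|x|^2=f$. Hence $\|X\|_*\le K(|x|+\|u\|)\le K(f/\delta)^{1/2}$. Lemma 4.3(ii) now gives $f'\le K\delta^{-1/4}f$, and we integrate over $[\kappa,1]$. $\square$

## 5 Approximation of Problems with Nonnegative Weights

We come to the main result.

**Theorem 5.1.** *Let (H1)–(H2) and (P) hold, and let $\varepsilon_N\to0$. Then $V^N_{\varepsilon_N}(\xi)\to V(\xi)$ in each of the following cases:*

*(i) $\liminf_NN^4\varepsilon_N>0$;*

*(ii) Problem (MF-LQ) is open-loop solvable at $\xi$, and $\liminf_NN^8\varepsilon_N>0$.*

We first make two reductions. Let $N\ge2$ and $\kappa=1-1/N$. In Lemma 2.2 we then have $P_N-\kappa P=\Pi/N\ge0$, so
$$
V^N_\varepsilon(\xi)\ge U^N_\varepsilon:=\kappa\operatorname{tr}[P^\kappa_\varepsilon(t)\operatorname{Cov}\xi]+\langle\Pi^\kappa_\varepsilon(t)\mathbb E\xi,\mathbb E\xi\rangle. \tag{5.1}
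$$
The number $U^N_\varepsilon$ is the penalized value of the problem of intensity $\kappa$ started from $\mathbb E\xi+\sqrt\kappa(\xi-\mathbb E\xi)$. By (2.4), it suffices to bound it from below.

The quantities $U^N_\varepsilon$, $V_\varepsilon$, $V$ and $\|u_\varepsilon\|^2=\partial_\varepsilon V_\varepsilon$ depend on $\xi$ only through its mean and covariance. By Proposition 2.1(ii), so does solvability. **We may therefore assume that $\xi-\mathbb E\xi$ belongs to the first Wiener chaos.** Indeed, $\xi$ is constant if $t=0$, and Wiener integrals over $[0,t]$ realize every covariance if $t>0$.

Let $\pi_j$ be the projection onto the $j$th Wiener chaos [9, Chapter 1]. These projections are mutually orthogonal, sum to the identity and preserve adaptedness. Moreover, $\pi_0=\mathbb E$ and $\pi_j\int\sigma\,dW=\int\pi_{j-1}\sigma\,dW$ for $j\ge1$. In this section we write $X_j=\pi_jX$ and $X_{>k}=\pi_{>k}X=\sum_{j>k}X_j$.

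With $z,v$ as in (2.1), define
$$
\mathcal O(u)=\Big(G^{1/2}z(T)+\hat G^{1/2}\mathbb EX(T),\ \ L^{1/2}\tbinom zv+\hat L^{1/2}\tbinom{\mathbb EX}{\mathbb Eu}\Big)\in L^2_{\mathcal F_T}\times L^2_{\mathbb F}.
$$
This map is continuous and affine, and $J(\xi;u)=\|\mathcal O(u)\|^2$. Let $\mathcal O^*$ be the element of least norm in the closure of its range. Then
$$
\|\mathcal O^*\|^2=V=\langle\mathcal O(u),\mathcal O^*\rangle\quad\text{for all }u\in\mathcal U. \tag{5.2}
$$
Set $\tau_k=\|\pi_{>k}\mathcal O^*\|$, so that $\tau_k\downarrow0$.

**Lemma 5.2.** *For $N\ge2$, $1\le k\le N$ and $0<\varepsilon\le N^{-4}$,*
$$
V\le2^{k/N}\big(U^N_\varepsilon\,V\big)^{1/2}+K(N^4\varepsilon)^{-1/2}\tau_k.
$$

*Proof.* Put $\delta=N^{-4}$, and note that $\kappa^{-k}\le4^{k/N}\le4$. Let $(X,u)$ be the optimal pair for $U^N_\varepsilon$, and let $\sigma=CX+\bar C\mathbb EX+Du+\bar D\mathbb Eu$. Since $U^N_\varepsilon\le K$, we have $\|u\|^2+\|\sigma\|^2\le K/\varepsilon$. Projecting the state equation gives $\dot X_0=\hat AX_0+\hat Bu_0$ and
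$$
dX_j=(AX_j+Bu_j)ds+\sqrt\kappa\,\sigma_{j-1}dW,\qquad\sigma_j=CX_j+Du_j\qquad(j\ge1). \tag{5.3}
$$
Thus $(X_{>k},u_{>k})$ satisfies the hypotheses of Lemma 4.3, with $\zeta=\sqrt\kappa\,\sigma_k$ and $c\le U^N_\varepsilon+\delta\|u\|^2$. Part (i) of that lemma gives
$$\mathbb E\int_t^T\langle P^\kappa_\delta\sigma_k,\sigma_k\rangle ds\le K\delta/\varepsilon.$$
Because $(1-\kappa)\delta^{-1/4}=1$, Theorem 4.1 yields
$$
\mathbb E\int_t^T\langle P^1_\delta\sigma_k,\sigma_k\rangle ds\le K\delta/\varepsilon. \tag{5.4}
$$

We now build a control for the original problem. Let $\Theta$ be the feedback of $P^1_\delta$, and solve
$$
d\chi=(A+B\Theta)\chi\,ds+\big[(C+D\Theta)\chi+\kappa^{-k/2}\sigma_k\big]dW,\qquad\chi(t)=0.
$$
By induction on $j$, $\pi_j\chi=0$ for $j\le k$. By (5.3), the pair
$$
\tilde X=\sum_{j\le k}\kappa^{-j/2}X_j+\chi,\qquad\tilde u=\sum_{j\le k}\kappa^{-j/2}u_j+\Theta\chi
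$$
solves (1.1), with $\tilde X(t)=\xi$. The cost is a sum of nonnegative contributions of the separate chaoses, so
$$\|\pi_{\le k}\mathcal O(\tilde u)\|^2\le\kappa^{-k}U^N_\varepsilon.$$
The equality case of Lemma 4.3(i), applied to $\chi$ at intensity $1$, and (5.4) give $\|\pi_{>k}\mathcal O(\tilde u)\|^2\le K\delta/\varepsilon$. Insert both bounds in $V=\langle\mathcal O(\tilde u),\mathcal O^*\rangle$. $\square$

Open-loop solvability forces a definite rate of decay on $\tau_k$.

**Lemma 5.3.** *If Problem (MF-LQ) is open-loop solvable at $\xi$, then $k^2\tau_k\to0$.*

*Proof.* Let $X$ and $\sigma$ be the state and diffusion coefficient under $u=u_\delta$. Let $P=P^1_\delta$, with feedback $\Theta$. For $k\ge1$ we have $u_{>k}=\Theta X_{>k}$ and $X_{>k}(t)=0$. Lemma 4.3 applies to this pair, with $\zeta=\sigma_k$ and $\gamma=\sum_{j\ge k}\sigma_j$. Its two parts give
$$
c_k:=\|\pi_{>k}\mathcal O(u_\delta)\|^2+\delta\|u_{>k}\|^2=\mathbb E\int_t^T\langle P\sigma_k,\sigma_k\rangle ds,\qquad\sum_{j\ge k}c_j\le Kc_k^{3/4}\|X_{>k}\|_*^{1/2}.
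$$
As $\delta\to0$, $u_\delta\to u^\dagger$ strongly, and $\mathcal O(u^\dagger)=\mathcal O^*$. Hence $c_j\to\tau_j^2$ for each $j$. Also $\|X_{>k}\|_*\to\rho_k:=\|X^\dagger_{>k}\|_*$, where $X^\dagger$ is the state under $u^\dagger$. By dominated convergence, $\rho_k\to0$ as $k\to\infty$. We obtain
$$
k\,\tau_{2k}^2\le\sum_{j=k}^{2k-1}\tau_j^2\le K\rho_k^{1/2}\tau_k^{3/2}.
$$
For $a_k=k^2\tau_k$, this reads $a_{2k}\le K\rho_k^{1/4}a_k^{3/4}$. For large $k$ it implies $a_{2k}\le\max(1,a_k)$, so $(a_{2^i})$ is bounded. The same recursion then gives $a_{2^i}\to0$. Finally, $a_k\le4a_{2^i}$ for $2^i\le k<2^{i+1}$. $\square$

*Proof of Theorem 5.1.* By (2.4), only $\liminf V^N_{\varepsilon_N}\ge V$ remains, and we may assume $V>0$. Since $V^N_\varepsilon$ is nondecreasing in $\varepsilon$, we may take $\varepsilon_N=\alpha N^{-4}$ in (i) and $\varepsilon_N=\alpha N^{-8}$ in (ii), with $0<\alpha\le1$. Let $U=\liminf_NU^N_{\varepsilon_N}$.

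In case (i), Lemma 5.2 with fixed $k$ gives $V\le\sqrt{UV}+K\alpha^{-1/2}\tau_k$. Let $k\to\infty$.

In case (ii), take $k=\lceil\theta N\rceil$ with $0<\theta<1$. The last term in Lemma 5.2 is $K\alpha^{-1/2}N^2\tau_k$, which tends to zero by Lemma 5.3. Thus $V\le2^\theta\sqrt{UV}$. Let $\theta\to0$.

In both cases $U\ge V$, and (5.1) completes the proof. $\square$

## 6 Examples

The examples of this section establish the following result. In all of them $[t,T]=[0,1]$, and subscripts on states and controls denote coordinates.

**Theorem 6.1.** *Let $0\le\varepsilon_N\to0$. In each case below there are a problem of the stated kind, with bounded coefficients, and a deterministic $\xi$ such that $\liminf_NV^N_{\varepsilon_N}(\xi)<V(\xi)$.*

*(i) If $\liminf N^{1/2}\varepsilon_N<\infty$: a convex problem with constant coefficients and $n=m=1$.*

*(ii) If $\liminf N\varepsilon_N<\infty$: a problem with constant coefficients and $n=m=1$ that is open-loop solvable from every initial time and state.*

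*(iii) If $\liminf N^4\varepsilon_N=0$: a problem satisfying (P), with $n=m=2$.*

*(iv) If $\liminf N^8\varepsilon_N=0$: a problem satisfying (P), with $n=m=2$, that is open-loop solvable from every initial time and state.*

*(v) If $\varepsilon_N=O(N^{-\omega})$ with $\omega>4$: a problem satisfying (P), with constant coefficients and no running cost, whose dimension depends on $\omega$. If $\omega>8$, it can be chosen open-loop solvable at $\xi$.*

Write $\bar W=N^{-1/2}\sum_iW^i$. By homogeneity, $V^N_\varepsilon(0)=-\infty$ as soon as one control has negative penalized cost.

**Example 6.2.** For $\alpha>0$, let
$$dX=\mathbb E[u]\,dW,\qquad J=2\alpha\int_0^1\mathbb E[X]\,\mathbb E[u]\,ds.$$
Then $J(0;\cdot)\equiv0$, so (H3) holds and $V(0)=0$. Give all particles the control $w$ equal to $1$ on $[0,\frac12]$ and to $-\bar W(\frac12)$ afterwards. Since $dX^{(N)}=N^{-1/2}w\,d\bar W$,
$$
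J^N_\varepsilon=-\frac\alpha{2\sqrt N}+\frac{3\varepsilon}4.
$$
Taking $\alpha$ large proves (i).

**Example 6.3.** Multiply the cost of [11, Example 6.2] by $\alpha>0$:
$$
\begin{aligned}
dX&=(X-\mathbb EX+\mathbb Eu)ds+u\,dW,\\
J&=\alpha\Big\{2\operatorname{var}X(1)+3|\mathbb EX(1)|^2-\int_0^1\big(4\operatorname{var}X+\mathbb E|u|^2+|\mathbb Eu|^2\big)ds\Big\}.
\end{aligned}
$$
It is shown in [11] that this problem is open-loop solvable from every initial pair.

Start all particles at $0$ with a common control $w$. Their expected empirical variance $\phi$ satisfies $\dot\phi=2\phi+(1-\frac1N)\mathbb Ew^2$. Hence
$$
J^N=\alpha\Big\{3\,\mathbb E|X^{(N)}(1)|^2-\frac2N\|w\|^2\Big\},\qquad dX^{(N)}=w\,ds+N^{-1/2}w\,d\bar W.
$$
Take $w=1$ on $[0,\frac14]$, $w=-1$ on $(\frac14,\frac12]$ and $w=-2X^{(N)}(\frac12)$ on $(\frac12,1]$. Then $\|w\|^2=\frac12+\frac1N$ and $\mathbb E|X^{(N)}(1)|^2=N^{-2}$, so $J^N=-\alpha(N-1)/N^2$. Thus $V^N_\varepsilon(0)=-\infty$ whenever $N\ge2$ and $\varepsilon<\alpha/(2N)$. This proves (ii).

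The remaining examples share one structure. For functions $\beta,g,a$ of time, consider
$$
\begin{aligned}
&dX_1=\beta u_2\,ds,\qquad dX_2=u_1\,ds+u_2\,dW,\\
&J=|\mathbb EX_1(1)|^2+\mathbb E\int_0^1e^2ds,\qquad e=2g^2v_1+2gv_2-(1+ag^2)z,
\end{aligned}\tag{6.1}
$$
where $z=X_2-\mathbb EX_2$ and $v=u-\mathbb Eu$. Condition (P) holds. Put $w=\mathbb Eu_2$ and $\phi=\mathbb Ez^2$. Then
$$
\dot\phi=\mathbb E(2zv_1+v_2^2)+w^2,\qquad2zv_1+v_2^2=g^{-2}\big[ze+(z-gv_2)^2\big]+az^2.
$$
Consequently, wherever $p\ge0$ solves $\dot p+ap=p^2/(4g^4)$,
$$
\frac d{ds}(p\phi)+\mathbb Ee^2=pw^2+\mathbb E\Big[\Big(e+\frac{pz}{2g^2}\Big)^2+\frac p{g^2}(z-gv_2)^2\Big]. \tag{6.2}
$$
For the particles, let $z^i,v^i$ be the deviations from the empirical means, and let $\phi^N=\frac1N\sum_i\mathbb E|z^i|^2$. If $w=u_2^{(N)}$ is deterministic, then
$$
\dot\phi^N=\frac1N\sum_i\mathbb E\Big[2z^iv_1^i+\Big(1-\frac1N\Big)|v_2^i|^2\Big]+\Big(1-\frac1N\Big)w^2. \tag{6.3}
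$$
In all controls constructed below, the mean (or empirical mean) of $u_1$ is zero.

**Example 6.4.** Let $q\in\{1,3\}$ and suppose that $\liminf N^{2q+2}\varepsilon_N=0$. For $j\ge1$, put $d_j=2^{-j}$ and $I_j=[1-2d_j,1-d_j)$. Choose $N_j\uparrow\infty$ with $N_j^{2q+2}\varepsilon_{N_j}\le d_j^7$, and set $M_j=8N_j$. On $I_j$, let $h(s)=1-d_j-s$ and
$$
g^2=\frac h{M_j},\qquad a=\frac5h,\qquad p=\frac{16h}{M_j^2}.
$$
Then $\dot p+ap=64/M_j^2=p^2/(4g^4)$. Let $\beta$ equal $\beta_j=d_j^2M_j^{-q}$ on the first half of $I_j$, and $0$ on the second half. Since $ag^2=5/M_j$, all coefficients in (6.1) are bounded.

*The mean-field value.* Start from any $(r,\xi)$ with $r<1$. The function $p$ tends to zero at the right end of each $I_j$. Integrating (6.2) over these intervals gives
$$
J\ge p(r)\operatorname{var}\xi_2+\Big(\mathbb E\xi_1+\int_r^1\beta w\Big)^2+\int_r^1pw^2\ge p(r)\operatorname{var}\xi_2+\frac{(\mathbb E\xi_1)^2}{1+\nu}, \tag{6.4}
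$$
where $\nu=\int_r^1\beta^2/p\le\sum_j\beta_j^2M_j^2/16\le1$. In particular, $V(\xi)\ge\frac12$ for $r=0$ and $\xi=(1,0)$.

*Two feedbacks.* On $I_j$ consider
$$
v_1=-\frac{M_j+b}{2h}z,\qquad v_2=\frac zg,\qquad b\in\{3,-5\}. \tag{6.5}
$$
Then $e=-(b+5)z/M_j$ and $|v|\le M_j|z|/h$.

- In the mean-field problem, $b=3$ annihilates both squares in (6.2), and $\dot\phi=-3\phi/h+w^2$.
- For $N=N_j$ particles, $b=-5$ annihilates the running cost, and (6.3) gives $\dot\phi^N\le-3\phi^N/h+w^2$.

In either case, suppose that the variance starts from zero and that $w$ vanishes on the second half of $I_j$. The variance is then at most $(2h/d_j)^3\int_{I_j}w^2$. It therefore returns to zero at the right endpoint, and the squared norm of the whole control on $I_j$ is at most
$$
5M_j^2d_j^{-1}\int_{I_j}w^2ds. \tag{6.6}
$$

*Solvability for $q=3$.* Use (6.5) with $b=3$, together with $w=-\mathbb E\xi_1\,\beta/((1+\nu)p)$. Then $\int_{I_j}w^2\le(\mathbb E\xi_1)^2\beta_j^2M_j^4/d_j$. So (6.6) is at most $5(\mathbb E\xi_1)^2d_j^2$, which is summable. An initial variance adds $\phi(r)(h/h(r))^3$ to $\phi$ on the first interval only, and this also has finite control energy. The control is thus admissible, and it gives equality throughout (6.4). Hence the problem is open-loop solvable from every initial pair.

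*The particle value.* Take $N=N_j$ and $\xi=(1,0)$. Use the zero control outside $I_j$. On $I_j$, use (6.5) with $b=-5$, and let $w=-2/(\beta_jd_j)$ on the first half and $w=0$ on the second. Then $X_1^{(N)}(1)=0$, so $J^N=0$. By (6.6),
$$
V^{N_j}_{\varepsilon_{N_j}}(\xi)\le10\,\varepsilon_{N_j}M_j^{2q+2}d_j^{-6}\le10\cdot8^{2q+2}d_j\to0.
$$
The choices $q=1$ and $q=3$ prove (iii) and (iv).

**Example 6.5.** Let $q\in\{1,3\}$ and let $k\ge2$ be an integer. In (6.1), take $g=s^k$, $a=0$, $\beta=g^{2q}$ and $\xi=(1,0)$, and add $\operatorname{var}X_2(1)$ to the cost. Identity (6.2) holds with
$$
\frac1{p(s)}=1+\int_s^1\frac{dr}{4g(r)^4}.
$$
We have $1/p\le2g^{-4}$ and $p=O(s^{4k-1})$, so $p/g^2$ is bounded. As in (6.4), $V(\xi)\ge1/(1+\nu)\ge\frac13$, where $\nu=\int_0^1\beta^2/p\le2$.

For $q=3$ the problem is solvable at $\xi$. To see this, use the zero control on $[0,r]$. On $(r,1]$, use $w=-\beta/((1+\nu)p)$ and the feedback that annihilates both squares in (6.2). Then $|w|\le2g^2$ and $\dot\phi\le w^2$, so $\phi\le4g^4$. Since $|v|\le K|z|/g^2$, these controls stay bounded as $r\to0$. Their costs tend to $1/(1+\nu)$, so any weak limit point is optimal.

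For the particles, take $N$ large and $r=N^{-1/(2k-2)}$. Let $w=-1/(r\beta)$ on $[r,2r]$ and $w=0$ elsewhere. Use $v^i=0$ before time $r$, and $v_1^i=-z^i/(2g^2)$, $v_2^i=z^i/g$ afterwards. The running cost and $X_1^{(N)}(1)$ vanish. By (6.3), $\dot\phi^N\le-\phi^N/(Ng^2)+w^2$. Hence $\phi^N\le r^{-4kq-1}$, and the decay on $[2r,3r]$ gives
$$\phi^N(1)\le r^{-4kq-1}\exp(-9^{-k}/r)\to0.$$
The squared norm of the control is at most $3r^{-4k(q+1)-1}$. Therefore
$$
V^N_{\varepsilon_N}(\xi)\le o(1)+3\,\varepsilon_NN^{\frac{4k(q+1)+1}{2k-2}}.
$$
The exponent tends to $2q+2$ as $k\to\infty$. So if $\omega>2q+2$, a large $k$ gives $V^N_{\varepsilon_N}(\xi)\to0$.

It remains to make the coefficients constant. Let $\mathcal P$ be the space of polynomials in $\lambda$ of degree at most $6k$, and let $\partial=d/d\lambda$. For $f\in\mathcal P$, the value of $\exp(-(1-s)\partial)f$ at $\lambda=1$ is $f(s)$. Keep $X_2$, and replace $X_1$ by two $\mathcal P$-valued states:
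$$
\begin{aligned}
dF_1&=(-\partial F_1+\lambda^{2kq}u_2)ds,&F_1(0)&=1,\\
dF_2&=-\partial F_2\,ds+(2\lambda^{2k}v_1+2\lambda^kv_2-z)dW,&F_2(0)&=0.
\end{aligned}
$$
This is a system of the form (1.1) with constant coefficients. The values of $F_1(1)$ and $F_2(1)$ at $\lambda=1$ are $f_1=X_1(1)$ and $f_2=\int_0^1e\,dW$. By the Itô isometry, the terminal cost
$$|\mathbb Ef_1|^2+\operatorname{var}X_2(1)+\mathbb Ef_2^2$$
equals the previous cost for every control. The same computation applies to each particle, so all the values $V^N_\varepsilon(\xi)$ are unchanged as well. This proves (v) and completes the proof of Theorem 6.1.
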